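# On near-minimax testing and adaptive tracking by linear programming for uncertain impulse-responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allwright and Papavasiliou showed that min–max control of a finite impulse response, with a box of uncertain parameters and an infinity-norm cost, is a small linear program. Here the controller may also experiment on the plant, using measurements whose errors are arbitrary but bounded by $\delta$. Under input limits alone, polynomially many experiments, chosen by linear programming, attain to within $\varepsilon$ the smallest worst-case error that a test of any length can guarantee. For periodic references, the same method gives a controller which, after polynomially many samples, stays within $\varepsilon$ of the best worst-case ultimate tracking error of any deterministic causal controller. Hard output limits at a distance $b\ge12\delta$ from the rest point can also be respected at all times. The time bounds then depend polynomially on the signal-to-noise ratio as well, and the two results lose respectively a factor $1+24\delta/b$ and a term of order $\delta^2$. For the testing problem, some such loss is unavoidable, and exponentially many samples can be needed if the 1-norm is used or if the test signal is fixed in advance.

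**Keywords:** Model predictive control; dual control; worst-case identification; experiment design; linear programming.

## 1. Introduction

Min–max predictive control guards against every impulse response in a given set. Campo and Morari [1] wrote its infinity-norm version as a linear program, and Allwright and Papavasiliou [2] reduced that program to polynomial size. Both take the set as given. However, the unknown impulse response is constant, so the controller can shrink the set by probing the plant. This raises the question of how much probing is needed before the best possible guarantee is reached.

The classical results are discouraging. With bounded measurement errors, identifying $N$ coefficients to within a fixed multiple of the best attainable $\ell_1$ error takes exponentially many samples in $N$ [3,4]. Set-membership predictive control [5] learns while respecting constraints, and consistent model chasing [6] bounds the number of times a specification is violated. Targeted exploration [7] designs inputs for a prescribed model accuracy, and safe identification by linear and conic programming is studied in [8]. Explicit minimax adaptive controllers have been found for particular classes of unconstrained plants [9,10]. These results do not show how to reach the optimal guarantee in polynomial time for the multivariable, constrained model of [2].

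This paper gives such a method. Let $q$ be the number of uncertain parameters, $r$ the number of outputs and $M$ the horizon. Up to logarithmic factors, $qrM$ experiments suffice, which is the order of the number of constraints in [2]. Under input limits alone, the resulting guarantee is within $\varepsilon$ of the best that any amount of testing can give (Theorem 1). Theorem 2 is the corresponding closed-loop result for the ultimate error in tracking a periodic reference. Hard output limits are allowed if they lie at least twelve noise bounds from the rest point, at the price of longer experiments and a small explicit loss. Section 6 establishes limits on further improvement.

The method works in the dual of the linear program of [2]. A dual feasible point describes a short list of models which no single control suits. If no admissible input can separate those models, they give a lower bound for every policy. Otherwise one experiment rejects a member of the list, and so cuts that point out of the dual feasible set. This set is convex and has polynomial dimension, so polynomially many well-placed cuts suffice.

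Several ingredients are known. Javdani et al. [11] choose tests, for finitely many hypotheses, so as to eliminate tuples which have no acceptable decision in common. Their bound is relative to the cost of the best testing policy. Halving arguments and cutting planes are standard in learning from queries [12,13]. The convex form of the dual is due to [14,15], and lower bounds from indistinguishable plants are standard in worst-case identification [16]. Measurements which determine the solution of a linear program with uncertain costs are characterized in [17]. The step which appears to be new is to let physical experiments supply the cuts in the dual. This gives an absolute polynomial bound, although the models and tests form continua and the errors are adversarial.

## 2. Two min–max problems with learning

Write $\langle n\rangle=\{1,\dots,n\}$, and let a prime denote transposition. Input sequences are indexed by all the integers. The plant is

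$$y^t(\xi,u)=\sum_{i=1}^N H^i_\xi u^{t-i},\qquad H^i_\xi=H^i_0+\sum_{j=1}^q\xi_jH^i_j\in\mathbb R^{r\times m},$$

where the matrices $H_j^i$ are known. The true parameter $\xi^*$ is constant and lies in $\Xi=[-1,1]^q$. The measurements are

$$z^t=y^t(\xi^*,u)+d^t,\qquad \|d^t\|_\infty\le\delta,$$

where $\delta>0$ is known and nothing else is assumed about $d$.

The inputs are confined to a polytope $U$ containing $0$. The outputs are confined to $Y=\{y:y^L\le y\le y^U\}$, where limits may be infinite. All polytopes are bounded and are given by linear inequalities. Let $b$ be the largest number with $[-b,b]^r\subset Y$. It is assumed throughout that

$$b\ge12\delta .$$

Let $B\ge\delta$ be a known number such that

$$\sum_{i=1}^N\max_{w\in U}\|H^i_\xi w\|_\infty\le B,\qquad\forall\xi\in\Xi. \tag{2.1}$$

If $b\ge B$, the output limits cannot be violated and are discarded. Thus either $b<B$ or $b=\infty$. In the latter case quotients with denominator $b$ are zero.

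A sequence $u$ is *admissible for* $\xi$ if $u^t\in U$ and $y^t(\xi,u)\in Y$ for all $t$. A *policy* sets $u^t=0$ for $t<0$, and thereafter chooses $u^t$ as an arbitrary deterministic function of $z^0,\dots,z^t$. It is *safe* if, for every $\xi^*$ and $d$, the input it generates is admissible for $\xi^*$.

The open-loop problem of [1,2] has the form

$$\text{(P1)}\qquad \min_{v\in\mathcal V}\ \max_{\xi\in\Xi}\ \|e(\xi,v)\|_\infty .$$

Here $v$ is the planned control sequence, $\mathcal V$ is a nonempty polytope, and $e(\xi,v)\in\mathbb R^p$ is the predicted tracking error, with $p=rM$. All that will be used is that $e$ is affine in each argument separately. Weights are therefore allowed. In particular, a requirement that each predicted output lie in a given nondegenerate bounded interval can be written as $\|e\|_\infty\le1$. Take $B$ large enough that $\|e\|_\infty\le B$ on $\Xi\times\mathcal V$.

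Suppose now that the plant may be tested before $v$ is chosen. A *test plan of duration* $T$ is a safe policy with $u^t=0$ for $t\ge T$, together with a rule which selects $v\in\mathcal V$ from $z^0,\dots,z^T$. The limits $U$ and $Y$ apply to the test, and may be much tighter than the range of the planned move. The best possible guarantee is

$$\text{(P2)}\qquad \theta^*=\inf_{\text{test plans}}\ \sup_{\xi^*,d}\ \|e(\xi^*,v)\|_\infty .$$

The supremum is called the *cost* of the plan. The infimum places no bound on duration or computation.

The second problem has no separate testing phase. Let the reference $s$ have period $M$, and put $p=rM$ and $\bar s=\max_t\|s^t\|_\infty$. Take $B\ge\bar s$. The best possible ultimate error is

$$\text{(P3)}\qquad \theta^\infty=\inf_{\text{safe policies}}\ \sup_{\xi^*,d}\ \limsup_{t\to\infty}\|y^t(\xi^*,u)-s^t\|_\infty .$$

The time bounds will involve

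$$\Lambda=\begin{cases}N,&b=\infty,\\ N(B/\delta)\log(2B/b),&b<\infty.\end{cases}$$

Unless stated otherwise, constants implied by $O(\cdot)$ are absolute.

## 3. Sets of models which no policy can resolve

Call a finite set $S\subset\Xi$ *$\Delta$-close about* $\hat\xi\in S$ if

$$\|y^t(\xi,u)-y^t(\bar\xi,u)\|_\infty\le2\Delta \tag{3.1}$$

for all $\xi,\bar\xi\in S$, all $t$, and all $u$ admissible for $\hat\xi$. Call $S$ *unresolvable* if it is $\delta$-close about one of its members.

It will be shown first that unresolvable sets give lower bounds for P2 and P3. Let $S$ be $\delta$-close about $\hat\xi$, and fix a safe policy. Suppose that $z^0,\dots,z^{t-1}$ have been chosen within $\delta$ of the outputs of every member of $S$. They determine the inputs before time $t$, and hence the outputs at time $t$. If the plant were $\hat\xi$ and all later errors were zero, the policy would continue those inputs to a sequence admissible for $\hat\xi$. Hence (3.1) applies at time $t$. Choose $z^t_k$ to be the midpoint of the range of $y^t_k(\xi,u)$ over $S$, for each $k\in\langle r\rangle$. Then $z^t$ is within $\delta$ of the output of every member of $S$.

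By induction, a single measurement sequence is possible for all the plants in $S$. A test plan therefore selects the same $v$ for all of them.

Similarly, a safe policy with worst-case ultimate error at most $J$ generates a single input $u$ which is admissible, with ultimate error at most $J$, for all of them. The averages

$$u_{(n)}^t=\frac1n\sum_{j=1}^n u^{t+jM}$$

are admissible for each member of $S$, by convexity and time-invariance. Since $U$ is compact, a subsequence converges at every $t$. The limit has period $M$, because $u_{(n)}^{t+M}-u_{(n)}^t\to0$. Its tracking error at time $t$ is a limit of averages of the errors of $u$ at the times $t+jM$, and so has norm at most $J$. This proves the following.

**Lemma 1.** *Let $S$ be unresolvable. Then $\min_{v\in\mathcal V}\max_{\xi\in S}\|e(\xi,v)\|_\infty\le\theta^*$. For every $J>\theta^\infty$, there is an input of period $M$ which, for every $\xi\in S$, is admissible and has tracking error at most $J$ at all times.*

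Next it will be shown that any finite set can either be certified to be close or be separated safely. Fix $0<\tau\le\delta/2$ and put

$$\sigma=1-6\delta/b\ \ge\tfrac12,\qquad \Delta=(\delta+\tau)/\sigma. \tag{3.2}$$

A measurement *rejects* $\xi$ if $|y_k^t(\xi,u)-z_k^t|>\delta+\tau$. The plant is *at rest* if its last $N$ inputs were zero.

Let a finite set $S\subset\Xi$ and a member $\hat\xi$ be given. Put $L=\lceil NB/\delta\rceil$ if $b<\infty$, and $L=0$ otherwise. Let $W$ be the polytope of inputs $w$ which vanish outside $0\le t<N+2L$ and satisfy

$$w^t\in U,\qquad y^t(\hat\xi,w)\in(1-5\delta/b)Y,\qquad\forall t.$$

For every ordered pair $\xi,\bar\xi\in S$ and every $k\in\langle r\rangle$, solve the linear program

$$\text{(P4)}\qquad \max_{w\in W}\ \big(y_k^{N+L}(\xi,w)-y_k^{N+L}(\bar\xi,w)\big).$$

*Suppose first that all the maxima are at most $2(\delta+\tau)$.* Let $u$ be admissible for $\hat\xi$. By time-invariance, it suffices to verify (3.1) at $t=N+L$. Let $\phi_t=1$ for $L\le t<N+L$. If $L>0$, let $\phi$ fall to zero with slope $1/L$ on each side of that interval and remain zero beyond. If $L=0$, let it vanish outside the interval.

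For any scalar sequence $\phi$,

$$y^t(\xi,\phi u)=\phi_t\,y^t(\xi,u)+\sum_{i=1}^N(\phi_{t-i}-\phi_t)H^i_\xi u^{t-i}. \tag{3.3}$$

When $b<\infty$, the last sum has norm at most $NB/L\le\delta$, so $y^t(\hat\xi,\phi u)\in(1+\delta/b)Y$. Since $\sigma(1+\delta/b)\le1-5\delta/b$, the input $w=\sigma\phi u$ belongs to $W$. That is also true when $b=\infty$. At time $N+L$, every model's response to $w$ is $\sigma$ times its response to $u$. Hence $S$ is $\Delta$-close about $\hat\xi$.

*Suppose instead that some $w\in W$ gives a value exceeding $2(\delta+\tau)$.* Define

$$\lambda_0=\min(1,b/B),\qquad\lambda_{j+1}=\min(1,2\lambda_j).$$

Starting from rest, let trial $j$ apply $\lambda_jw$ followed by $N$ zero inputs. Stop after the first trial which rejects a member of $S$.

Every trial respects $U$, and trial $0$ respects $Y$ by (2.1). If trial $j$ does not reject $\hat\xi$, then

$$\|y^t(\xi^*,\lambda_jw)-y^t(\hat\xi,\lambda_jw)\|_\infty\le2\delta+\tau\le\tfrac52\delta,\qquad\forall t.$$

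By linearity, the discrepancy in trial $j+1$ is at most $5\delta$. The true output in that trial therefore lies in

$$(1-5\delta/b)Y+[-5\delta,5\delta]^r\subset Y.$$

Thus every trial is safe, whatever the true plant. If $\lambda_j=1$ is reached, two predictions differ by more than $2(\delta+\tau)$, so one of the two models is rejected.

Such a sequence of trials will be called an *experiment*. It contains at most $1+\lceil\log_2(1/\lambda_0)\rceil$ trials, each of $2N+2L$ samples. The two cases together give the next lemma.

**Lemma 2.** *Solving $r|S|^2$ linear programs P4 either shows that $S$ is $\Delta$-close about $\hat\xi$, or yields a safe experiment of $O(\Lambda)$ samples which rejects a member of $S$ and leaves the plant at rest.*

## 4. Choosing the experiments from the dual linear program

Rejecting one model from a continuum need not be useful. The task is to choose the sets $S$ so that every possible rejection makes substantial progress.

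Consider $n$ functions

$$g_a(\xi,v)=\alpha_a(v)+\beta_a(v)'\xi,\qquad a\in\langle n\rangle,$$

with $\alpha_a$ and $\beta_a$ affine. Assume that $|g_a|\le G$ and $\max_ag_a\ge0$ on $\Xi\times\mathcal V$. For nonempty compact $C\subset\Xi$, put

$$V(C)=\min_{v\in\mathcal V}\ \max_{\xi\in C}\ \max_{a\in\langle n\rangle}g_a(\xi,v).$$

Let $C=\{\xi:A\xi\le c\}$, where the inequalities include those defining $\Xi$. Interchange the two maximizations, as in [2], and dualize the one over $\xi$. Then $V(C)$ is the value of

$$\text{(P5)}\qquad\begin{aligned}\min\ \ &\theta\\ \text{subject to}\ \ &v\in\mathcal V,\\ &\pi_a\ge0,\quad A'\pi_a=\beta_a(v),\quad\alpha_a(v)+c'\pi_a\le\theta,\quad\forall a\in\langle n\rangle.\end{aligned}$$

The dual variables are $x=(\mu_a,\zeta_a)_{a\in\langle n\rangle}\in\mathbb R^D$, where $D=n(q+1)$. Define

$$X(C)=\Big\{x:\ \sum_a\mu_a\le1,\quad\mu_a\ge0,\quad A\zeta_a\le\mu_ac,\ \ \forall a\Big\},$$

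$$\Phi(x)=\min_{v\in\mathcal V}\sum_a\big(\mu_a\alpha_a(v)+\beta_a(v)'\zeta_a\big).$$

The function $\Phi$ is concave. On $X(C)$ one has $\|\zeta_a\|_\infty\le\mu_a$, so $X(C)\subset[-1,1]^D$. Each nonzero $x\in X(C)$ determines a set of at most $n$ models,

$$S(x)=\{\zeta_a/\mu_a:\mu_a>0\}\subset C.$$

The sum defining $\Phi(x)$ equals $\sum_{\mu_a>0}\mu_ag_a(\zeta_a/\mu_a,v)$. Since $\max_ag_a\ge0$, it follows that

$$-G\le\Phi(x)\le V(S(x)). \tag{4.1}$$

For fixed $v$, the maximum of that sum over $X(C)$ is $\max_a\max_{\xi\in C}g_a(\xi,v)$. The minimax theorem therefore gives

$$V(C)=\max_{x\in X(C)}\Phi(x). \tag{4.2}$$

Initially let $C=\Xi$. After each experiment, add to $C$ one inequality

$$\pm\big(y_k^t(\xi,u)-z_k^t\big)\le\delta+\tau \tag{4.3}$$

which the rejected model violates. The true plant satisfies (4.3) with slack at least $\tau$, and the outputs of any two models differ by at most $2B$. Hence $C$ always contains the cube

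$$\xi^*+h(\Xi-\xi^*),\qquad h=\tau/(2B).$$

This cube contains $\xi^*$ and has half-side $h$. Denote its centre by $\xi^\circ$.

The dual feasible set also contains a cube. Let $x^\circ$ have all its blocks equal to $(1,\xi^\circ)/(2n)$. If $\|x-x^\circ\|_\infty\le h/(8n)$, then

$$\frac3{8n}\le\mu_a\le\frac5{8n},\qquad\|\zeta_a-\mu_a\xi^\circ\|_\infty\le\frac h{4n}\le h\mu_a,$$

so $x\in X(C)$.

Now fix $0<\gamma\le G$ and a level $\theta>0$, and consider the convex set

$$X_\theta(C)=\{x\in X(C):\Phi(x)\ge\theta\}.$$

Suppose that $V(C)\ge\theta+\gamma$. Let $x^*$ attain (4.2), and put $\lambda=\gamma/(2G)$. For each $x$ in the cube about $x^\circ$, concavity gives

$$\Phi\big((1-\lambda)x^*+\lambda x\big)\ge(1-\lambda)V(C)-\lambda G\ge V(C)-\gamma\ge\theta.$$

Consequently

$$V(C)\ge\theta+\gamma\quad\Longrightarrow\quad X_\theta(C)\text{ contains a ball of radius }\ r_0=\frac{\gamma\tau}{32nGB}. \tag{4.4}$$

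The following form of Vaidya's cutting-plane theorem [18] will be used. There is a deterministic method which proposes points of $\mathbb R^D$ one at a time, receiving after each a closed half-space which excludes that point. After $O(D\log(2D/r_0))$ steps, the intersection of those half-spaces with $[-1,1]^D$ contains no ball of radius $r_0$. The number of arithmetic operations is polynomial in $D$ and $\log(1/r_0)$.

At level $\theta$, start this method and repeat the following steps.

1. Solve P5. If $V(C)<\theta+\gamma$, stop. Otherwise obtain the next proposed point $x$.
2. If $x\notin X(C)$, return a violated defining inequality and go to step 1.
3. If $\Phi(x)<\theta$, let $v$ attain $\Phi(x)$. Return the inequality $\sum_a(\mu_a\alpha_a(v)+\beta_a(v)'\zeta_a)\ge\theta$ and go to step 1.
4. Apply Lemma 2 to $S(x)$, with any member as $\hat\xi$. If $S(x)$ is certified to be $\Delta$-close, stop.
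5. Otherwise run the experiment, which rejects some $\zeta_a/\mu_a$. Add the corresponding inequality (4.3), say $f'\xi\le f_0$, to $C$. Return the inequality $f'\zeta_a\le f_0\mu_a$ and go to step 1.

Each returned half-space excludes the proposed point and contains the updated set $X_\theta(C)$. Since $C$ only shrinks, it also contains all later versions of that set. Whenever step 1 fails to stop, (4.4) therefore provides a ball of radius $r_0$ inside all the half-spaces returned so far. Hence the loop stops after $O(D\log(2D/r_0))$ passes, whatever the measurements.

If it stops in step 1, then $V(C)<\theta+\gamma$, and this remains true after further experiments. If it stops in step 4, then (4.1) gives a $\Delta$-close set $S$ with $V(S)\ge\theta$. These two properties of $S$ do not depend on the data, so they persist even if a member of $S$ is later rejected.

Finally, bisect on $\theta$, retaining $C$ from one level to the next. Start with $\theta^-=0$, $\theta^+=G$ and the trivially close set $S=\{0\}$. Run the loop at the midpoint $\theta$. Replace $\theta^+$ by $\theta$ after a stop in step 1. Replace $\theta^-$ by $\theta$, and $S$ by $S(x)$, after a stop in step 4. This maintains

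$$V(S)\ge\theta^-,\qquad V(C)\le\theta^++\gamma.$$

After $\lceil\log_2(G/\gamma)\rceil$ levels, $\theta^+-\theta^-\le\gamma$. The outcome is as follows.

**Proposition 1.** *For every true plant and every error sequence, the procedure is safe and uses*

$$O\Big(nq\log^2\frac{2nqGB}{\gamma\tau}\Big)$$

*experiments. It produces a polytope $C$ containing $\xi^*$, and a set $S$ of at most $n$ models which is $\Delta$-close about one of them, such that $V(C)\le V(S)+2\gamma$.*

## 5. Solution of the two min–max problems

Fix $0<\varepsilon\le\delta$ and put $\ell=\log(2pqB/\varepsilon)$. Let $S$ be the set of Proposition 1, close about $\hat\xi$. For $\xi\in S$, define

$$\tilde\xi=\hat\xi+\rho(\xi-\hat\xi),\qquad\rho=\delta/\Delta .$$

The set $\tilde S$ of these points lies in $\Xi$, contains $\hat\xi$, and is unresolvable.

For P2, apply Proposition 1 to the $2p$ functions $\pm e_k$, with

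$$G=B,\qquad\gamma=\varepsilon/4,\qquad\tau=\varepsilon\delta/(8B).$$

Select $v$ by solving P5 for the final $C$. Then $\|e(\xi^*,v)\|_\infty\le V(C)$. Since

$$e(\xi,v)=\rho^{-1}e(\tilde\xi,v)-(\rho^{-1}-1)\,e(\hat\xi,v)$$

for every $v$, Lemma 1 gives

$$V(S)\le(2/\rho-1)V(\tilde S)\le(2/\rho-1)\theta^*.$$

By (3.2),

$$\frac2\rho-1=1+\frac{2(1-\sigma)}\sigma+\frac{2\tau}{\sigma\delta}\le1+\frac{24\delta}b+\frac\varepsilon{2B}.$$

Together with $\theta^*\le B$ and $V(C)\le V(S)+\varepsilon/2$, this proves the first main result.

**Theorem 1.** *Under the assumptions of Section 2, including $b\ge12\delta$, and for $0<\varepsilon\le\delta$, the test plan just constructed has cost at most*

$$\Big(1+\frac{24\delta}b\Big)\theta^*+\varepsilon .$$

*It uses $O(pq\ell^2)$ experiments and has duration $O(pq\ell^2\Lambda)$. In particular, under input limits alone its cost is at most $\theta^*+\varepsilon$ and its duration is $O(Npq\ell^2)$.*

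The computation consists of linear programs and cutting-plane steps. Their number and sizes are polynomial in the number of entries in the problem data, $\ell$ and $\Lambda$. The plan also supplies the certified error bound $V(C)$.

When $b=\infty$, the proof shows that $V(C)\le V(\tilde S)+\varepsilon$ in every run. Letting $\varepsilon\to0$ and using Lemma 1 gives the exact formula

$$\theta^*=\sup\{V(S):S\text{ unresolvable},\ |S|\le2p\}.$$

Consider next P3. Let $\mathcal V=U^M$, identified with the inputs of period $M$, and put $K=4B^2/\varepsilon$. For $t\in\langle M\rangle$ and $k\in\langle r\rangle$, take as the functions $g_a$

$$\pm\big(y_k^t(\xi,v)-s_k^t\big)\qquad\text{and}\qquad K\big(y_k^t(\xi,v)/\bar y-1\big),$$

where $\bar y$ ranges over the finite limits on output $k$. There are at most $4p$ functions. Apply Proposition 1 with

$$G=K(1+B/b),\qquad\gamma=\varepsilon/8,\qquad\tau=\frac{\varepsilon}{16(1+B/b)}.$$

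Since $b\ge\varepsilon$, this again takes $O(pq\ell^2)$ experiments. The following inequality will be used twice:

$$\|y/(1+\kappa)-s^t\|_\infty\le\|y-s^t\|_\infty+\kappa\bar s,\qquad\kappa\ge0. \tag{5.1}$$

Let $J>\theta^\infty$, and let $u$ be the periodic input which Lemma 1 provides for $\tilde S$. It is admissible for $\hat\xi$. Hence, for $\xi\in S$, (3.1) gives

$$\|y^t(\xi,u)-y^t(\tilde\xi,u)\|_\infty\le\eta,\qquad\text{where }\ \eta=2(1-\rho)\Delta\le4\tau+24\delta^2/b .$$

Thus $y^t(\xi,u)\in(1+\eta/b)Y$, and $u/(1+\eta/b)$ is admissible for every member of $S$. By (5.1), $V(S)\le J+\eta(1+\bar s/b)$. Letting $J$ decrease to $\theta^\infty$ yields

$$V(C)\le\theta^\infty+E+\frac\varepsilon2,\qquad E=\frac{24\delta^2}b\Big(1+\frac{\bar s}b\Big).$$

Let $v$ solve P5 for the final $C$. The zero input shows that $V(C)\le B$, so $y^t(\xi^*,v)\in(1+B/K)Y$. Therefore $\bar v=v/(1+B/K)$ is admissible for $\xi^*$. By (5.1), its tracking error is at most $\theta^\infty+E+3\varepsilon/4$.

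It remains to pass safely to $\bar v$ from rest at the time $T_0$ when the experiments end. If $b=\infty$, apply $\bar v$ immediately; the response is periodic after $N$ samples. Otherwise apply $\phi\bar v$, where $\phi_t=0$ before $T_0$ and

$$\phi_t=1-(1+b/B)^{-(t-T_0)/N},\qquad t\ge T_0.$$

Then $0\le\phi_t-\phi_{t-i}\le(b/B)(1-\phi_t)$ for $i\in\langle N\rangle$. By (3.3), the output lies in

$$\phi_tY+(1-\phi_t)[-b,b]^r\subset Y.$$

It differs from the periodic response by at most $2B(1-\phi_t)$, which is below $\varepsilon/4$ after $O(N\ell B/b)=O(\ell\Lambda)$ samples. This proves the second main result.

**Theorem 2.** *Under the assumptions of Section 2, including $b\ge12\delta$, let the reference have period $M$ and let $0<\varepsilon\le\delta$. The policy just constructed is safe, and there is a time $T=O(qrM\ell^2\Lambda)$ such that, for every true plant and every error sequence,*

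$$\|y^t-s^t\|_\infty\le\theta^\infty+\varepsilon+\frac{24\delta^2}b\Big(1+\frac{\bar s}b\Big),\qquad\forall t\ge T.$$

*Under input limits alone, the bound is $\theta^\infty+\varepsilon$ and $T=O(NqrM\ell^2)$.*

The computation is polynomial in the same sense as for Theorem 1.

## 6. Limits on further improvement

Four examples for P2 follow. All have $N=1$, so the one-sample delay is suppressed. Each specifies the tested outputs and the error $e$ separately. This stays within the tracking model, since any $e$ affine in each argument is the output of a static plant with input $(v,1)$. Those inputs can be held at zero during the test, and the test inputs held at zero during the planned move. Auxiliary symbols are local to each example.

**The choice of norm.** Replace the infinity norm in P2 by a polyhedral norm $\|\cdot\|$ on $\mathbb R^p$, and let $b=\infty$. For $\omega\ge1$, let $\nu(\omega)$ be the least number of linear forms $f_i$ such that

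$$\max_i|f_i(x)|\le\|x\|\le\omega\max_i|f_i(x)|,\qquad\forall x.$$

Applying Theorem 1 to the vector $(f_i(e))_i$ gives a plan of cost at most $\omega(\theta^*+\varepsilon)$.

A converse follows by the argument used for $\ell_1$ identification in [3,4]. Let $U$ be the dual unit ball, and take

$$y=\xi'u,\qquad e=\xi-v,\qquad\mathcal V=\Xi .$$

Choose $\delta$ so that $\{\xi:\|\xi\|\le3\omega\delta\}\subset\Xi$. Testing every vertex of $U$ and selecting any consistent model gives $\theta^*\le2\delta$.

Run a plan of cost at most $\omega\theta^*$ with all measurements zero. The consistent set $\{\xi\in\Xi:|\xi'u^t|\le\delta,\ \forall t\}$ is symmetric, so all its members have norm at most $2\omega\delta$. By homogeneity and the choice of $\delta$,

$$\max_t|x'u^t|\le\|x\|\le2\omega\max_t|x'u^t|,\qquad\forall x.$$

The duration is therefore at least $\nu(2\omega)$.

For the 1-norm, every sign vector $x$ must satisfy $|x'u^t|\ge p/(2\omega)$ for some $t$. By Hoeffding's inequality, one $u^t\in[-1,1]^p$ covers at most a fraction $2\exp(-p/(8\omega^2))$ of the sign vectors.

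**Proposition 2.** *Under input limits alone, cost $\omega(\theta^*+\varepsilon)$ can always be attained with $O(\nu(\omega)q\ell^2)$ experiments, where $\ell$ is computed with $\nu(\omega)$ in place of $p$ and with $B\ge\max\|e\|$. For some plant with $q=p$, cost $\omega\theta^*$ requires at least $\nu(2\omega)$ samples. For the 1-norm it requires at least $\frac12\exp(p/(8\omega^2))$.*

**The need for adaptive tests.** Let $n\ge2$, $\delta=1/n$ and $b=\infty$. Take $\xi=(\chi,\zeta)\in[-1,1]^{2n}$, $u=(a,w)\in[-1,1]^{1+n}$, and

$$y=(a\chi,\ \zeta'w),\qquad e=(v_1-\chi,\ \zeta'v_1-v_2),$$

where $v_1\in[-1,1]^n$ and $|v_2|\le n$. A first sample with $a=1$ gives $v_1$ within $\delta$ of $\chi$. A second with $w=v_1$ gives $v_2$ within $\delta$ of $\zeta'v_1$.

Suppose instead that $T\ge1$ inputs are fixed in advance, and put $\kappa=\sqrt{2n\log 4T}$. By Hoeffding's inequality and a union bound, some sign vector $\chi$ has $|\chi'w^t|\le\kappa$ for all $t$. The two plants $(\chi,\pm\delta\chi/\kappa)$ can then produce identical measurements. Either $\|v_1-\chi\|_\infty>1/2$, or $\chi'v_1\ge n/2$. In both cases one of the two plants has error at least $1/(2\kappa)$.

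**Proposition 3.** *For this plant, two adaptive samples give cost at most $\delta$, whereas $T$ samples with predetermined inputs give cost at least $\delta\sqrt{n/(8\log4T)}$.*

**The loss caused by output limits.** Fix $\delta=1$, a finite $b\ge12$, and integers $k\ge1$ and $n\ge2$. Put $\kappa=1/(2b)$ and $h=2^{-k-1}$.

The plant has layers $j=0,\dots,k$. Layer $j$ has parameters $\zeta_j\in[-1,1]^{1+jn}$, inputs $w_j\in[0,2]^{1+jn}$, and an output $\zeta_j'w_j$ with no limits. Its coordinates form a block numbered $0$, of size one, followed by $j$ blocks of size $n$. Write $|w|$ for the sum of the entries of $w$, and $\iota_a$ for the $a$th unit vector of $\mathbb R^n$. Define

$$A_aw=\tfrac12\,(w,\ |w|\iota_a),$$

so that $|A_aw|=|w|$. For $j<k$ and $a\in\langle n\rangle$, there is a further input $c_{ja}\in[-2,2]$, and there are two outputs

$$b\big[(1-\kappa)|w_j|\pm\kappa(\zeta_{j+1}'A_aw_j-c_{ja})\big], \tag{6.1}$$

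each with upper limit $b$. Finally, $k+1$ exactly known outputs, scaled to have upper limit $b$, restrict the sum of block $i$ of $w_k$ to at most $(1+h)\gamma_i$. Here $\gamma_0=2^{-k}$ and $\gamma_i=2^{i-k-1}$ for $i\ge1$, so $\sum_i\gamma_i=1$. The error is $e=\zeta_0-v$, with $|v|\le1$.

For words $\pi$ over $\langle n\rangle$, define $x_\emptyset=1$ and $x_{\pi a}=A_ax_\pi$. Then $|x_\pi|=1$, and words of length $k$ have block sums $\gamma_i$. Put

$$h_k=1/(1+h),\qquad h_j=1-\kappa+\kappa h_{j+1}\quad(j<k).$$

All the $h_j$ lie in $[1/2,1]$.

A long test can determine $\zeta_j'x_\pi$ to within $h_j$, with an estimate in $[-1,1]$, for every word of length $j$. Proceed from $j=k$ down to $0$, applying $w_j=x_\pi/h_j$. For $j<k$, set $c_{ja}$ equal to the estimate of $\zeta_{j+1}'x_{\pi a}$ divided by $h_j$. Set all other inputs to zero. The block limits hold, and the brackets in (6.1) are at most $(1-\kappa+\kappa h_{j+1})/h_j=1$. Thus the test is safe, and

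$$\theta^*\le h_0=1-\frac{\kappa^kh}{1+h}\le1-\tfrac14(4b)^{-k}.$$

Now run any test plan with $\xi^*=0$ and $d=0$. Let $\chi_\pi$ be the indicator vector of the support of $x_\pi$. Call a word $\pi$ of length $j$ *live* while both plants with $\zeta_j=\pm\chi_\pi$, and all other parameters zero, are consistent with the measurements.

Safety in (6.1) forces $|w_j|\le2$ for $j<k$. Hence the outputs (6.1) of these plants differ from those of $\xi^*$ by at most $2b\kappa=\delta$. A word $\pi$ can therefore cease to be live only at a sample with $\chi_\pi'w_j>1$.

If $\pi a$ is live when an input is chosen, that input must be safe for both of its plants. Since $\chi_{\pi a}'A_aw_j=\frac12(\chi_\pi'w_j+|w_j|)$, it follows that

$$\chi_\pi'w_j\le(1-\kappa)|w_j|+\kappa\,\chi_{\pi a}'A_aw_j\le1.$$

By induction on time, all prefixes of a live word are live.

Two distinct words $\pi,\bar\pi$ of length $k$ differ in some block $i$, and $\gamma_i\ge2h$. Hence

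$$(\chi_\pi+\chi_{\bar\pi})'w_k\le(1+h)(2-\gamma_i)<2.$$

Each sample thus eliminates at most one word of length $k$. After fewer than $n^k$ samples the empty word is still live, so $\zeta_0=\pm1$ are both possible and the cost is at least $1$.

**Proposition 4.** *For this plant, every test plan of duration less than $n^k$ has cost at least $\theta^*+\frac14(4b)^{-k}$.*

For fixed $b$ and $k$, the dimensions and $B$ are $O(n)$. Since $k$ is arbitrary, no duration bound polynomial in the dimensions, $B/\delta$ and $B/\varepsilon$ can ensure cost $\theta^*+\varepsilon$ under output limits. The factor in Theorem 1 therefore cannot be replaced by $1$.

**Computing the optimal value.** Computing the integer $F=\max_{\xi\in\Xi}\|A\xi\|_1$ for a nonzero integer $q\times q$ matrix $A$ is NP-hard [19]. Put $a=\sum_{ij}|A_{ij}|$, $K=4qa$, $\delta=1/(4Ka)$ and $b=\infty$. Take $y=\xi u$ with scalar $|u|\le1$, and

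$$e=\Big(K(v^+-v^--A\xi),\ \sum_i(v_i^++v_i^-)\Big),\qquad v^\pm\in[0,a]^q.$$

One sample gives an estimate $\hat\xi\in\Xi$ within $\delta$ of $\xi^*$. Choosing $v^\pm$ as the positive and negative parts of $A\hat\xi$ shows that $\theta^*\le\max(1/4,F)=F$. Conversely, $\|A\xi\|_1\le(1+q/K)\|e\|_\infty$ for all $\xi$ and $v$. Since $F\le a$, this gives $\theta^*\ge F-1/4$.

**Proposition 5.** *Computing $\theta^*$ to within $1/5$ is NP-hard, even under input limits alone.*

This is consistent with Theorem 1. The plan certifies a bound for the plant actually present, and that bound may be much smaller than $\theta^*$.

## 7. Concluding remarks

The interchange of maximizations in [2] assigns one worst-case model to each signed component of the error. That makes the min–max linear program small, and it also makes the required number of experiments small. Under input limits, the optimal guarantee can be approached with polynomial effort, although it is NP-hard to evaluate and accurate $\ell_1$ identification takes exponential time.

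By Proposition 2, this property essentially singles out the infinity norm. Under input limits alone, a family of polyhedral norms admits, for all plants, polynomially many experiments with bounded relative loss (apart from $\varepsilon$) exactly when it is within a bounded factor of a maximum of polynomially many absolute linear forms.

The results have definite limits. Theorem 1 concerns a move which is planned after the test and then applied open-loop. Theorem 2 competes with arbitrary deterministic feedback and enforces the limits at all times, but does not optimize the transient tracking error. Under output limits, Proposition 4 shows that some loss is necessary for P2. It does not determine whether the first-order loss in Theorem 1 can be reduced to a higher power of $\delta/b$.
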